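# Near-Tight Iteration Bounds for Exact and Random Feature Mean-Shift Above a Fixed Density Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of mean-shift is the cost of one iteration times the number of iterations. Random Feature mean-shift (RFMS) reduces the first factor. For the second, its analysis gives order $\epsilon^{-4}$ iterations to reach a gradient of size $\epsilon$, and the classical bound for exact mean-shift is of order $\epsilon^{-2}$. In this paper, we determine the worst case for the Gaussian kernel up to powers of $\ln\ln(1/\epsilon)$. Let the dimension be $d\ge2$, and let the density at the starting point be at least $\tau$ times the peak of the kernel, where $\tau<1/e$ is fixed and $2\ln(1/\tau)$ is not an integer. We prove that the worst-case number of iterations before the mean-shift vector has length at most $\epsilon$ is

$$\frac1\epsilon\Big(\ln\frac1\epsilon\Big)^{k-2+o(1)},\qquad k=\min\{d,\lfloor2\ln(1/\tau)\rfloor\}.$$

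The constants are not explicit, but they depend only on $\tau$. The same bounds, divided by the learning rate, hold with probability $0.9$ for non-blurring RFMS with enough features, a small learning rate and a small smoothing parameter.

## 1 Introduction

Mean-shift [8; 5] moves each data point uphill on a kernel density estimate (KDE) until its shift falls below a tolerance $\epsilon$. The running time depends on how soon this happens. Convergence is linear near a non-degenerate mode [4]. However, a KDE can have long and almost flat ridges, and a local rate does not bound the time spent on them.

RFMS [1] replaces the KDE by a random Fourier surrogate and the gradient by a two-point estimate. Its convergence theorem [1, Theorem 6] rests on a general non-convex bound: after $T$ iterations, the smallest expected squared gradient is $O(T^{-1/2}+\mu^2d^2)$, where $\mu$ is the smoothing parameter [1, Eq. 66]. This corresponds to $T\approx\epsilon^{-4}$. We ask how far this rate can be improved uniformly over datasets. As in the relative error bound of [1], we work in the region where the density is at least a fixed level $\tau$. With $\tau$ and $k$ as in the abstract and $L=\ln(1/\epsilon)$, we show the following.

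- **Construction**: There is a dataset on which exact mean-shift needs $\Omega(\epsilon^{-1}(L/\ln L)^{k-2})$ iterations from a data point of density at least $\tau$ (Section 4, Theorem 3).
- **Theory**: On every dataset, $O(\epsilon^{-1}L^{k-2})$ iterations suffice from any point of density at least $\tau$ (Theorem 3). The constant is independent of the dimension and the sample size, and no Morse or Łojasiewicz assumption is made. The proof uses two results on the shape of a KDE (Theorems 1, 2).
- **RFMS**: For learning rate $\eta\le1/(48(d+L))$, small $\mu$ and polynomially many features in $d$, $1/\eta$ and $1/\epsilon$, both bounds hold with an extra factor $1/\eta$ (Theorem 4). At the largest such $\eta$, the worst case is $\tilde\Theta(d/\epsilon)$ iterations.

In the plane, the worst case of exact mean-shift is therefore $\Theta(1/\epsilon)$. In high dimension, it gains essentially one logarithm each time $\tau$ drops by a factor $\sqrt e$.

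## 2 Related Works

**Mean-shift:** Carreira-Perpiñán [4] analyzed local rates through the EM algorithm. Yamasaki and Tanaka [17] proved convergence with rates governed by the Łojasiewicz exponent at the limit. These guarantees depend on the dataset. The best bound we know that is uniform over datasets is $2\ln(1/\tau)\epsilon^{-2}$, which we recall in Section 3. Belhadji and Gribonval [3] ran mean-shift with exact gradients on a random Fourier sketch before [1].

**Stationary Points:** For smooth objectives, gradient descent takes $O(\epsilon^{-2})$ steps and its two-point version takes $O(d\epsilon^{-2})$ [15]. For this class, the exponent 2 is optimal among all first-order methods in every fixed dimension $d\ge6$ [7]. The closest result to our upper bound is due to Josz [10]. For a fixed definable objective with bounded gradient trajectories and a small constant step size, he shows that the smallest gradient norm is $o(1/T)$. The constants depend on the objective, and the result is not uniform as the sample size grows. Our lower bound shows that even $O(1/T)$ fails uniformly once $k\ge3$.

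**Near-Critical Values:** Quantitative Sard theorems, and their proof by polynomial approximation, are due to Yomdin [18]. D'Acunto and Kurdyka [6] bound gradient trajectories of polynomials by selecting a curve that crosses every level set and measuring it with Bézout's theorem. We use both ideas. For degree $p$ in $d$ variables they give a factor $p^{d-1}$, which we reduce to $p^{k-2}$ for a KDE. Theorem 1 combines variation of the bandwidth, familiar from Silverman [16], with an index argument in the style of Andreotti and Frankel [2]. Our construction adapts Nesterov's Chebyshev–Rosenbrock function, whose difficulty for descent methods was studied by Jarre [9].

## 3 Notation and Preliminaries

We measure lengths in units of the bandwidth and scale the kernel to have peak 1. Let $P$ be the empirical measure of a finite dataset in $\mathbb R^d$. The KDE and the mean-shift vector are

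$$f(x)=\int e^{-|x-z|^2/2}\,dP(z),\qquad m(x)=\frac{\nabla f(x)}{f(x)}.$$

The quantities $f$, $|\nabla f|$ and $\|\nabla^2f\|_{op}$ are at most 1. Exact mean-shift is $x_{t+1}=x_t+m(x_t)$. Non-blurring RFMS [1, Eq. 6] is

$$x_{t+1}=x_t+\eta\,\frac{g(x_t+\mu u_t)-g(x_t)}{\mu\,g(x_t)}\,u_t,\qquad g(x)=\frac1D\sum_{j=1}^D\int\cos(\omega_j\cdot(x-z))\,dP(z),\tag1$$

where all $\omega_j,u_t\sim\mathcal N(0,I_d)$ are independent. For both methods we study

$$T_\epsilon=\min\{t:|m(x_t)|\le\epsilon\}.$$

Thus stationarity always refers to the true KDE. We use three elementary facts. Let $P_x$ be the probability measure proportional to $e^{-|x-z|^2/2}dP(z)$.

**Ascent:** Jensen's inequality under $P_x$ gives

$$f(x+w)\ge f(x)\exp\big(w\cdot m(x)-|w|^2/2\big).\tag2$$

For exact mean-shift with $f(x_0)\ge\tau$, this yields $\sum_t|m(x_t)|^2\le2\ln(1/\tau)$, which is the classical bound.

**Curvature:** Let $S_x=\int(z-x)(z-x)^\top dP_x$. Since $\int e^{|z-x|^2/2}dP_x=1/f(x)$, Jensen's inequality also gives

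$$\nabla^2f(x)=f(x)(S_x-I),\qquad\operatorname{tr}S_x\le2\ln(1/f(x)).\tag3$$

Suppose $f(x)\ge\sigma$ and $2\ln(1/\sigma)<k+1$. On the orthogonal complement of the top $k$ eigenvectors of $S_x$, the Hessian is then at most $-\sigma\big(1-\frac{2\ln(1/\sigma)}{k+1}\big)I$.

**Covering:** If $f(x)\ge\sigma$, the ball of radius $r_\sigma=\sqrt{2\ln(2/\sigma)}$ about $x$ has mass at least $\sigma/2$. Hence $\{f\ge\sigma\}$ contains at most $2/\sigma$ points at mutual distance more than $2r_\sigma$. It is therefore covered by at most $2/\sigma$ balls of radius $2r_\sigma$.

Unless stated otherwise, $c,C>0$ depend only on $\tau$ and may change from line to line.

## 4 The Chebyshev Ridge

Fix an integer $k$ with $2\le k\le d$ and $k<2\ln(1/\tau)$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. We first create a sphere of modes. We then perturb the data so that the uphill path winds along this sphere.

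**A Sphere of Modes:** Let $f_0$ be the KDE of the uniform measure on the sphere of radius $\rho$ in $\mathbb R^k$. With $r=|x'|$,

$$\ln f_0(x)=-\frac{\rho^2+|x''|^2}2+\Big(\frac{\rho^2}k-1\Big)\frac{r^2}2-\frac{\rho^4r^4}{4k^2(k+2)}+O(r^6).$$

Fix $\rho$ slightly larger than $\sqrt k$, with $e^{-\rho^2/2}>\tau$. The implicit function theorem in the variable $r^2$ gives a non-degenerate radial maximum at a small radius $r_0>0$, with value $v_0>\tau$. Put $S=\{|x'|=r_0,\ x''=0\}$. Then $\nabla f_0=0$ on $S$, and within a fixed distance of $S$,

$$f_0(x)\le v_0-c\operatorname{dist}(x,S)^2.\tag4$$

**A Winding Path:** For small $\epsilon$, set

$$p=\lfloor c_1L/\ln L\rfloor,\qquad\Lambda=p^{k-2},\qquad\nu=\epsilon^{1/100},\qquad\alpha=A\Lambda\epsilon,$$

where $c_1$ is a small constant and $A$ is a large one. Let $\theta=x'/|x'|$ and $y_i=2\sqrt k\,\theta_i$ for $i<k$. With $\mathsf T_n$ the Chebyshev polynomial of degree $n$, define

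$$H(\theta)=y_1-\nu^{-2}\sum_{i=1}^{k-2}\big(y_{i+1}-\mathsf T_p(y_i)\big)^2.$$

For $|s|\le3/4$, let $\gamma(s)$ be the point of $S$ with $\theta_k>0$ and $y_i=\mathsf T_{p^{i-1}}(s)$. Along this curve $H=s$. The identity $\mathsf T_n'(\cos\phi)=n\sin(n\phi)/\sin\phi$ gives

$$|\gamma'|\le C\Lambda,\qquad\Big|\int_0^{\pm1/2}|\gamma'(s)|^2ds\Big|\ge c\Lambda^2.\tag5$$

The starting point is $x_0=\gamma(0)$.

**Realization by Data:** Expand $H=\sum_{l\le2p}H_l$ in spherical harmonics, and let $d\zeta$ be the uniform probability measure on the unit sphere of $\mathbb R^k$. The Funk–Hecke formula gives $\int e^{-|r_0\theta-\rho\zeta|^2/2}H_l(\zeta)\,d\zeta=\lambda_lH_l(\theta)$, where

$$\lambda_l=e^{-(r_0^2+\rho^2)/2}\,\Gamma(k/2)\sum_{j\ge0}\frac{(r_0\rho/2)^{l+2j}}{j!\,\Gamma(j+l+k/2)}\ge(Cp)^{-Cp}.$$

We have $\sup|H_l|\le Cp^C\sup|H|\le C^p\nu^{-2}$. So for small $c_1$, the mean-zero function $a=\sum_{l=1}^{2p}H_l/\lambda_l$ satisfies $|a|\le\nu^{-3}$. Consequently $(1+\alpha a)\,d\zeta$ is a probability measure.

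Scale this measure to radius $\rho$ and approximate it in Wasserstein distance by a finite, equally weighted dataset containing $x_0$. The kernel and its gradient are Lipschitz, so a close enough approximation has KDE

$$f=f_0+\alpha f_1+f_2,\qquad f_1|_S=H-H_0,\qquad|f_1|,\,|\nabla f_1|,\,\|\nabla^2f_1\|_{op}\le\nu^{-3},\qquad|f_2|,\,|\nabla f_2|\le\epsilon^2.\tag6$$

For small $\epsilon$ we have $f(x_0)>\tau$. We call this dataset the *Chebyshev ridge*. Its density rises by about $\alpha$ along a path of length about $\Lambda$, which suggests $\Lambda/\epsilon$ steps of length about $\epsilon$.

## 5 Landscape and Convergence Bounds

In this section, we show that the Chebyshev ridge is essentially the worst case. We first limit the dimension of a high ridge, then bound the set of density values at which progress can be slow, and lastly count iterations.

**Dimension of High Ridges:**

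**Theorem 1** *Let $k\ge1$ be an integer, and let $\sigma\in(0,1)$ be a regular value of a Gaussian KDE $f$ in any dimension. If $2\ln(1/\sigma)<k+1$, then the $k$-th homology group of $\{f\ge\sigma\}$ with $\mathbb Z_2$ coefficients is zero. (See Appendix B for the proof.)*

Inequality (3) permits $k$ flat directions at such a height. Theorem 1 implies that they cannot fit together into a closed $k$-dimensional manifold of modes. The sphere $S$ of Section 4 has dimension $k-1$.

**Near-Critical Values:** For $0<\delta\le1$, define

$$V_\delta(\sigma)=\{f(x):f(x)\ge\sigma,\ |\nabla f(x)|\le\delta\}+[0,\delta^2].$$

**Theorem 2** *Let $\sigma\in(0,1)$, and let $k\ge2$ be an integer such that $d=k$ or $2\ln(1/\sigma)<k+1$. For every dataset in $\mathbb R^d$, the Lebesgue measure of $V_\delta(\sigma)$ satisfies*

$$|V_\delta(\sigma)|\le C(\sigma,k)\,\delta\,\big(\ln(e/\delta)\big)^{k-2}.$$

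*(See Appendix C for the proof.)*

A step of length about $\delta$ raises the density by at least a constant times $\delta^2$. Theorem 2 therefore leaves room for only about $1/\delta$ such steps, up to logarithms.

**Convergence of Mean-Shift:** In the next two theorems, $\tau\in(0,1/e)$ is fixed, $2\ln(1/\tau)\notin\mathbb Z$, $d\ge2$, and $k=\min\{d,\lfloor2\ln(1/\tau)\rfloor\}$. We assume $0<\epsilon<\epsilon_0(\tau)$ and write $L=\ln(1/\epsilon)$.

**Theorem 3** *For exact mean-shift:*

**(1).** *On every dataset, and from every $x_0$ with $f(x_0)\ge\tau$, at most $C\epsilon^{-1}L^{k-2}$ steps have length greater than $\epsilon$. In particular, $T_\epsilon\le C\epsilon^{-1}L^{k-2}$.*

**(2).** *On the Chebyshev ridge, from its data point $x_0$, we have $T_\epsilon\ge c\,\epsilon^{-1}(L/\ln L)^{k-2}$.*

*(See Appendix D for the proof.)*

For $k\ge3$, the second part also shows that mean-shift trajectories can be arbitrarily long, although the data lie in a fixed ball and the density stays above $\tau$.

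**Convergence of RFMS:**

**Theorem 4** *Suppose that*

$$0<\eta\le\frac1{48(d+L)},\qquad0<\mu\le c\,\eta\epsilon,\qquad D\ge\frac{Cd^3}{\eta\epsilon^2}.$$

*For the iteration (1):*

**(1).** *For every dataset and every $x_0$ with $f(x_0)\ge\tau$, with probability at least $0.9$ we have $T_\epsilon\le C(\eta\epsilon)^{-1}L^{k-2}$.*

**(2).** *On the Chebyshev ridge, from its data point $x_0$, with probability at least $0.9$ we have $T_\epsilon\ge c(\eta\epsilon)^{-1}(L/\ln L)^{k-2}$.*

*(See Appendix D for the proof.)*

The hard dataset does not depend on $\eta$, $\mu$ or $D$. Adding features or reducing the smoothing therefore cannot remove the lower bound.

## 6 Conclusion

From a start above a fixed density level, the worst-case iteration count of Gaussian mean-shift is nearly linear in $1/\epsilon$, whatever the sample size and the dimension. Under the conditions of Theorem 4, the exponent 4 in the analysis of RFMS can be lowered to 1 and no further. The power of the remaining logarithm is set by the largest dimension of a sphere of modes at that density level.

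## A Limitation & Future Work

The constant in Theorem 2 comes from compactness, and we do not bound its growth as $\tau\to0$. Our results therefore give no uniform improvement for outliers, whose density can be as low as $1/n$ in a dataset of $n$ points. For $k\ge3$, a factor $(\ln L)^{k-2}$ separates the upper and lower bounds. We bound the length of the mean-shift vector, which does not by itself bound the distance to a mode. The size of the hard dataset depends on $\epsilon$, and we have not optimized it or the number of features. Blurring and non-Gaussian kernels are not covered.

## B Proof of Theorem 1

*Proof.* Put $f_b(x)=\int e^{-|x-z|^2/(2b)}dP(z)$ and $A_b=\{f_b\ge\sigma\}$. If $f(x)\le\sigma$, then $\partial_bf_b(x)>0$ and $f_b(x)\to1$ as $b\to\infty$. So there is a unique $b(x)\ge1$ with $f_{b(x)}(x)=\sigma$.

The function $b$ is smooth on the manifold with boundary $\{f\le\sigma\}$. It equals 1 exactly on $\partial A_1$, where it has no critical point. For $B\ge1$ we have $A_B=A_1\cup\{x:b(x)\le B\}$, and this set is compact.

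At a critical point of $b$, differentiating $f_{b(x)}(x)=\sigma$ twice gives

$$\nabla^2b=-\nabla_x^2f_b\,/\,\partial_bf_b.$$

Up to rescaling space, $f_b$ is a unit-bandwidth KDE with value $\sigma$ at this point. By (3), $\nabla^2b$ has at most $k$ non-positive eigenvalues.

Choose a regular value $B$ of $b$ so large that $A_B$ contains the convex hull of $A_1$. Perturb $b$ slightly in $C^2$, away from the levels $1$ and $B$, to a Morse function. Its critical points are close to those of $b$, so their indices are at most $k$. By Morse theory [12], $A_B$ is obtained from $A_1$, up to homotopy, by attaching cells of dimension at most $k$.

Hence $H_{k+1}(A_B,A_1;\mathbb Z_2)=0$, and the map $H_k(A_1;\mathbb Z_2)\to H_k(A_B;\mathbb Z_2)$ is injective. It factors through the homology of a convex set, so it is also zero. ∎

## C Proof of Theorem 2

### C.1 Polynomials of bounded degree in one variable

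**Lemma 1** *Let $k\ge2$ and $p,K\ge1$. Let $Q,V$ be real polynomials on $\mathbb R^k$ of degree at most $b$ in $y_1$ and at most $p$ in each other variable. For $\delta,s>0$, define on $\Omega=\{\partial_1V\ne0\}$*

$$\Psi(y)=|y|^2+\frac{|\nabla Q|^2}{\delta^2}+\frac{V^2}{s^4}+\frac{s^2+|\nabla V|^2}{(\partial_1V)^2}.$$

*Then $Q(\{\Psi\le K\})$ is a union of at most $Cp^k$ intervals and has measure at most $C\delta(p^{k-2}+sp^{k-1})$, where $C=C(k,b,K)$.*

*Proof.* We use two classical bounds.

- A subset of $\mathbb R^k$ defined by one non-strict polynomial inequality of degree $O(p)$ has $O(p^k)$ components [13].
- If $N$ polynomials in $N$ variables each have degree at most $p_l$ in the $l$-th variable, they have at most $N!\,p_1\cdots p_N$ non-degenerate common zeros [14].

The set $\{\Psi\le K\}$ is defined by the polynomial inequality $(\partial_1V)^2(\Psi-K)\le0$. This gives the number of intervals.

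By Sard's theorem, the map $(y,\lambda)\mapsto\lambda\nabla Q-\nabla\Psi$ from $\Omega\times\mathbb R$ to $\mathbb R^k$ has a regular value $a$ with $|a|\le1$. Its preimage $\Gamma$ is a smooth curve. Put $\Gamma'=\Gamma\cap\{\Psi<6K\}$.

Let $v\in Q(\{\Psi\le K\})$ be a regular value of $Q$. The sublevel sets of $\Psi$ are compact, and $|a\cdot y|\le(1+\Psi)/2$. So $\Psi+a\cdot y$ attains its minimum on $\Omega\cap\{Q=v\}$ at a point where $\Psi\le3K+2$. By the Lagrange multiplier rule, this point lifts to $\Gamma'$. Thus $Q(\Gamma')$ contains almost every point of $Q(\{\Psi\le K\})$.

On $\Gamma'$ we have

$$|y|\le C,\qquad|\nabla Q|\le C\delta,\qquad|V|\le Cs^2,\qquad s+|\nabla V|\le C|\partial_1V|.$$

The last inequality gives $|dy_1|\le C\sum_{l\ge2}|dy_l|+C|dV|/s$. Therefore

$$|Q(\{\Psi\le K\})|\le\int_{\Gamma'}|dQ|\le C\delta\Big(\sum_{l\ge2}\int_{\Gamma'}|dy_l|+\frac1s\int_{\Gamma'}|dV|\Big).\tag7$$

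For $\varphi=y_l$ or $\varphi=V$, we have $\int_{\Gamma'}|d\varphi|=\int\#(\Gamma'\cap\{\varphi=v\})\,dv$. After multiplication by $(\partial_1V)^3$, the $k$ equations of $\Gamma$ are polynomial. They have degree $O(1)$ in $y_1$ and $\lambda$, and degree $O(p)$ in the other variables. For almost every $v$, the points counted are non-degenerate solutions of these equations together with $\varphi=v$.

Substituting $y_l=v$ for some $l\ge2$ leaves $k-2$ variables of degree $O(p)$. The count is then $O(p^{k-2})$, so $\int_{\Gamma'}|dy_l|\le Cp^{k-2}$. For $\varphi=V$ the count is $O(p^{k-1})$, so $\int_{\Gamma'}|dV|\le Cs^2p^{k-1}$. Substituting in (7) proves the lemma. ∎

### C.2 Perturbations of a non-constant analytic function

**Lemma 2** *Let $k\ge2$. Let $G_0$ be non-constant and holomorphic on a ball about $0\in\mathbb C^k$, and real at real points. There are $r,\beta,\delta_0,C>0$, depending on $G_0$, with the following property. Let $G$ be holomorphic on the same ball and real at real points, with $\sup|G-G_0|\le\beta$. Let $\delta<\delta_0$, $\ell=\ln(1/\delta)$, and*

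$$Z=\{y\in\mathbb R^k:|y|\le r,\ |\nabla G(y)|\le\delta\}.$$

*Then $G(Z)$ is covered by at most $C\ell^k$ intervals of total length at most $C\delta\ell^{k-2}$.*

*Proof.* Let $q$ be the order of vanishing of $G_0-G_0(0)$ at 0. If $q=1$, then $Z$ is empty for small $r,\beta,\delta_0$. Assume $q\ge2$. Rotate so that the degree-$q$ Taylor term of $G_0$ is nonzero on every coordinate axis. Put $M_l(y)=\max_{|J|=l}|\partial^JG(y)|$, where $J$ is a multi-index. For small $r\le1$ and $\beta$, we have $M_q\ge c$ on $Z$.

**Approximation.** Fix $i$ and write $y=(y',t)$ with $t=y_i$. The function $\partial_iG_0(0,t)$ has a zero of order $q-1$ at $t=0$. Choose $\varrho$ so that it has no other zero in $|t|\le4\varrho$. Take $\beta$ small and $y'$ in a small fixed polydisc. Then $|\partial_iG|\ge c$ for $\varrho\le|t|\le4\varrho$, and by Rouché's theorem $\partial_iG(y',\cdot)$ has exactly $q-1$ zeros in $|t|<\varrho$.

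Let $W(y',t)$ be the monic polynomial in $t$ with these zeros. Its coefficients are holomorphic in $y'$. The maximum principle gives $|W|\le C|\partial_iG|$ for $|t|\le4\varrho$. As in the Weierstrass division theorem, set

$$a(y)=\frac1{2\pi\sqrt{-1}}\oint_{|\zeta|=4\varrho}\frac{G(y',\zeta)\,d\zeta}{W(y',\zeta)^{q+3}(\zeta-t)},\qquad R=G-aW^{q+3}.$$

By Cauchy's formula, $R$ is a polynomial in $t$ of degree less than $b=(q-1)(q+3)$. Both $a$ and $R$ are holomorphic, real at real points, and bounded uniformly in $G$ for $|t|\le3\varrho$.

Shrink $r$ so that $Z$ lies well inside this domain. Since $|W|\le C\delta$ on $Z$, all derivatives of $aW^{q+3}$ of order at most $q$ are $O(\delta^3)$ there. Truncate the Taylor series of $R$ in $y'$ at degree $p=\lceil C\ell\rceil$. This gives a real polynomial $Q_i$, of degree less than $b$ in $y_i$, such that

$$|\partial^J(G-Q_i)|\le\delta^2\quad\text{on }Z\text{ for }|J|\le q.\tag8$$

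**Splitting $Z$.** Put $s_l=\delta^{2^{1-l}}$, so that $s_1=\delta$ and $s_l=s_{l+1}^2$. At $y\in Z$ we have $M_1\le s_1$ and, for small $\delta$, $M_q>s_q$. So some $l\in\{1,\dots,q-1\}$ satisfies $M_l\le s^2$ and $M_{l+1}>s$, where $s=s_{l+1}$.

Choose $i$ and $|J|=l$ with $|\partial_i\partial^JG(y)|=M_{l+1}$. Set $Q=Q_i$ and $V=\partial^JQ_i$. By (8), at $y$,

$$|\nabla Q|\le2\delta,\qquad|V|\le2s^2,\qquad|\partial_iV|\ge M_{l+1}/2,\qquad|\nabla V|\le2\sqrt k\,M_{l+1}.$$

Hence $\Psi(y)\le13+16k$, where $\Psi$ is the function of Lemma 1 with $y_i$ as the distinguished variable.

The number of pairs $(i,J)$ is bounded, and $sp^{k-1}\le s_qp^{k-1}\le1$ for small $\delta$. Apply Lemma 1 to each pair, and enlarge each resulting interval by $\delta^2$ to pass from $Q_i$ to $G$. ∎

### C.3 Reduction to $k$ variables

*Proof of Theorem 2.* By the covering fact and a translation, it suffices to consider points $x$ in the ball of radius $2r_\sigma$ about the origin. If $d=k$, let $\mathcal H=\mathbb R^k$. Otherwise let $\mathcal H=\ell^2$, and regard the data as points of $\mathcal H$. Let $\Pi_N$ be the projection onto the first $N$ coordinates.

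**Step 1: Compactness.** Each KDE extends to an entire function on the complexification of $\mathcal H$:

$$f(x)=e^{-x\cdot x/2}E(x),\qquad E(x)=\int e^{x\cdot z-|z|^2/2}dP(z),$$

where the dot product is bilinear. The matrix $\int zz^\top e^{-|z|^2/4}dP$ has trace at most 2. Rotate the data so that it is diagonal with decreasing entries. Its entries beyond the $N$-th are then at most $2/N$. For complex $x$ with $|x|\le R$, we have $|E(x)|\le e^{R^2/2}$, and Cauchy–Schwarz gives

$$|E(x)-E(\Pi_Nx)|\le\int|(x-\Pi_Nx)\cdot z|\,e^{R|z|-|z|^2/2}dP\le C_RN^{-1/2}.\tag9$$

Suppose the theorem fails along KDEs $f_j$ and numbers $\delta_j$, with the ratio of the two sides tending to infinity. Since $|V_\delta|\le2$, we have $\delta_j\to0$. By (9), Montel's theorem on each $\mathbb C^N$, and a diagonal argument, a subsequence converges uniformly on bounded complex sets to an entire function $F$. By Cauchy's estimates, the derivatives converge in the same way. On $\mathcal H$, the limit has three properties.

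**(a)** The set $\{F\ge\sigma\}$ is bounded. Otherwise some $f_j$ would exceed $\sigma/2$ at too many distant points, contrary to the covering fact.

**(b)** There is $\kappa>0$ such that, whenever $F(x)\ge\sigma$, we have $\nabla^2F(x)\preceq-\kappa I$ on $U^\perp$ for some $k$-dimensional subspace $U$. If $\mathcal H=\mathbb R^k$, take $U=\mathcal H$. Otherwise apply (3) to $f_j$ for large $j$, at a level slightly below $\sigma$.

**(c)** A bounded sequence on which $F\ge\sigma/2$ and $\nabla F\to0$ has a convergent subsequence. Indeed, (9) holds for $E=e^{x\cdot x/2}F$, so Cauchy's estimates give $|(I-\Pi_N)\nabla E|\le C_RN^{-1/2}$ for $|x|\le R$. Thus $\nabla E$ maps bounded sets to precompact sets. The claim follows from $x=\nabla E/E-\nabla F/F$.

In particular, $\mathcal C=\{F\ge\sigma,\ \nabla F=0\}$ is compact.

**Step 2: Local reduction.** Fix $x^*\in\mathcal C$ and $U$ as in (b). Write $x=x^*+y+w$ with $y\in U$ and $w\in U^\perp$. We apply the holomorphic implicit function theorem, with the function itself as a parameter. For $f$ near $F$ and $y$ in a fixed complex ball, the equation $\nabla_wf=0$ has a unique small solution $w_f(y)$. The reduced function

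$$G_f(y)=f(x^*+y+w_f(y))$$

is holomorphic and real at real points, and it converges uniformly to $G_F$ as $f\to F$.

On a fixed real neighborhood of $x^*$, each such $f$ is $\kappa/2$-strongly concave in $w$. If $|\nabla f(x)|\le\delta$ there, then $|w-w_f(y)|\le C\delta$. Hence

$$|f(x)-G_f(y)|\le C\delta^2,\qquad|\nabla G_f(y)|\le C\delta.\tag{10}$$

**Step 3: $G_F$ is not constant.** Near $x^*$, the critical set of $F$ is the graph of $w_F$ over the critical set of $G_F$. Call a critical point *flat* if the critical set of $F$ is a $k$-dimensional submanifold near it. Suppose $G_F$ is constant. Then $x^*$ is flat. Let $M$ be the set of flat points with value $v=F(x^*)$. Since $F$ is locally constant on a manifold of critical points, $M$ is a $k$-dimensional submanifold without boundary.

The set $M$ is closed. Indeed, apply Step 2 at a limit point of $M$. The $k$-dimensional graph there contains a $k$-dimensional manifold of critical points. The reduced function thus has zero gradient on an open set, so it is constant by analyticity, and the limit point is flat. Since $M\subset\mathcal C$, the manifold $M$ is compact.

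This is impossible if $\mathcal H=\mathbb R^k$. So assume $\mathcal H=\ell^2$, in which case $2\ln(1/\sigma)<k+1$.

At $x\in M$, the Hessian annihilates the tangent space $T_xM$. With $U$ from (b), it follows that $\mathcal H=T_xM\oplus U^\perp$. A normal vector $n$ therefore differs by a tangent vector from some $w\in U^\perp$, and $|w|\ge|n|$. Hence

$$n^\top\nabla^2F\,n=w^\top\nabla^2F\,w\le-\kappa|n|^2.$$

For small $r$, the tube $\mathcal M=\{\operatorname{dist}(\cdot,M)\le r\}$ has a continuous nearest-point retraction $\pi$ onto $M$. By Taylor's theorem, $F\le v-\kappa r^2/3$ on its boundary. Take $f=f_j$ with $|f-F|<\kappa r^2/10$ on $\mathcal M$.

Since $\Pi_N\to I$ uniformly on $M$, we can choose $N$ so that the data of $f$ lie in $\mathbb R^N$ and, for every $x\in M$, the segment $[x,\Pi_Nx]$ lies in $\mathcal M$ and $f(\Pi_Nx)>v-\kappa r^2/9$. Pick a regular value

$$\sigma'\in(v-2\kappa r^2/9,\ v-\kappa r^2/9)$$

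of $f|_{\mathbb R^N}$, and put $B=\{x\in\mathbb R^N:f(x)\ge\sigma'\}$.

The set $B$ misses the boundary of $\mathcal M$, so $B\cap\mathcal M$ is open and closed in $B$. The composition

$$M\xrightarrow{\ \Pi_N\ }B\cap\mathcal M\xrightarrow{\ \pi\ }M$$

is homotopic to the identity. Since $H_k(M;\mathbb Z_2)\ne0$, we get $H_k(B;\mathbb Z_2)\ne0$. For small $r$ we have $2\ln(1/\sigma')<k+1$, which contradicts Theorem 1.

**Step 4: Conclusion.** By Step 3, Lemma 2 applies to $G_F$. Together with (10), it gives each $x^*\in\mathcal C$ an open neighborhood that contributes $O(\delta_j\ln^{k-2}(1/\delta_j))$ to the measure of $V_{\delta_j}$ for $f_j$. Enlarging the intervals by $O(\delta_j^2)$ costs only $O(\delta_j^2\ln^k(1/\delta_j))$.

Finitely many such neighborhoods cover $\mathcal C$. By (c), for large $j$ they contain every point of our ball with $f_j\ge\sigma$ and $|\nabla f_j|\le\delta_j$. The ratio in Step 1 is therefore bounded, a contradiction. ∎

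## D Proof of Theorems 3 and 4

Fix $\sigma\in(\tau/2,\tau)$ with $\lfloor2\ln(1/\sigma)\rfloor=\lfloor2\ln(1/\tau)\rfloor$, and put $\beta^2=\sigma/128$. Write $m_t=m(x_t)$ and $w_t=x_{t+1}-x_t$. Let $\mathbb E_t$ and $\Pr_t$ denote conditioning on the past. All $o(1)$ terms are as $\epsilon\to0$, uniformly in $d$ and $\eta$.

### D.1 Properties shared by both iterations

We use only the following properties, required whenever $f(x_t)\ge\sigma$. For some random variable $\xi_t$ and some $\vartheta\in[0,1]$,

$$f(x_{t+1})-f(x_t)\ge\tfrac12\eta f(x_t)\big(\xi_t^2|m_t|^2-\beta^2\epsilon^2\big),\qquad\Pr{}_t(\xi_t^2\ge1)\ge\tfrac14,\tag{11}$$

$$|w_t|\le|m_t|+\epsilon,\qquad|\mathbb E_tw_t-\eta\vartheta m_t|\le\eta\epsilon,\qquad\mathbb E_t|w_t|^2\le2\eta(|m_t|^2+\epsilon^2).\tag{12}$$

By (2), exact mean-shift satisfies these with $\eta=\xi_t=\vartheta=1$. We now reduce RFMS to a process that satisfies them.

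**Features.** The 1-neighborhood of $\{f\ge\sigma\}$ is covered by at most $2/\sigma$ balls of radius $R=2r_\sigma+1$. Translate one such ball to the origin. Then $g(x)=D^{-1}\sum_j\varphi_j(\omega_j\cdot x)$, where $\varphi_j(s)=\int\cos(s-\omega_j\cdot z)\,dP(z)$ and its derivatives are bounded by 1. Also $\mathbb Eg=f$.

The contraction principle [11, Theorem 4.12] states that applying 1-Lipschitz maps fixing 0 to the coefficients of a Rademacher process at most doubles its expected absolute supremum. Together with symmetrization, it gives

$$\mathbb E\sup_{|x|\le R}|\partial_ig-\partial_if|\le\frac{2+4R\sqrt{\mathbb E\,\omega_{1,i}^2|\omega_1|^2}}{\sqrt D}=\frac{2+4R\sqrt{d+2}}{\sqrt D}.$$

The same bound holds for $|g-f|$. Sum over coordinates and balls, and apply Markov's inequality. For any constant $c'>0$, if the constant in the condition on $D$ is large enough, then with probability $0.99$,

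$$|g-f|+|\nabla g-\nabla f|\le c'\epsilon\sqrt\eta\tag{13}$$

on this neighborhood. We condition on such features.

**Directions.** Replace $u_t$ by 0 whenever $\eta|u_t|^2>1$. At each step, this has probability at most $2^{d/2}e^{-1/(4\eta)}\le e^{-1/(8\eta)}$. The probability of any replacement in the first $1/(\eta\epsilon^2)$ steps is at most

$$16\epsilon^{-2}e^{-1/(16\eta)}\le16\epsilon\le0.01.$$

Both time horizons used below are shorter than this. It therefore suffices to prove Theorem 4 for the modified process, with probability $0.99$.

Write $w_t=\eta\chi_tu_t$, where $\chi_t=g(x_t)^{-1}\int_0^1\nabla g(x_t+s\mu u_t)\cdot u_t\,ds$. By (13) and $\|\nabla^2f\|_{op}\le1$, the error $e_t=\chi_t-m_t\cdot u_t$ satisfies

$$|e_t|\le C\big(c'\epsilon\sqrt\eta\,|u_t|+\mu|u_t|^2\big)\le\beta\epsilon,$$

provided $c'$ and the constant in the condition on $\mu$ are small. Since $\eta|u_t|^2\le1$,

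$$w_t\cdot m_t-\tfrac12|w_t|^2\ge\eta\big(\chi_t\,m_t\cdot u_t-\tfrac12\chi_t^2\big)=\tfrac12\eta\big((m_t\cdot u_t)^2-e_t^2\big).$$

Now (2) gives (11) with $\xi_t=u_t\cdot m_t/|m_t|$, or $\xi_t=1$ if $m_t=0$. Here we use $\Pr(|\mathcal N(0,1)|\ge1)>0.31$. By rotational symmetry, $\mathbb E\,u_tu_t^\top=\vartheta I$ with $\vartheta\le1$. Together with $|e_t|\le\epsilon$ and $\eta|u_t|^2\le1$, this gives (12).

### D.2 Upper bounds

*Proof.* Let $\delta$ range over the powers of 2 in $[\epsilon,1]$, and define

$$\psi(v)=\sum_\delta\delta^{-2}\,\big|V_\delta(\sigma)\cap(-\infty,v]\big|.$$

This function is non-decreasing and $2\epsilon^{-2}$-Lipschitz. By Theorem 2, $0\le\psi\le C\epsilon^{-1}L^{k-2}$.

Suppose $f(x_t)\ge\sigma$ and $|m_t|>\epsilon$. Choose $\delta$ with $\delta/2<\min\{1,|m_t|\}\le\delta$. Then $|\nabla f(x_t)|\le\delta$, so

$$[f(x_t),f(x_t)+\delta^2]\subset V_\delta(\sigma).$$

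If $\xi_t^2\ge1$, then by (11) the density rises by at least $\eta\sigma\delta^2/16$. So $\psi(f(x_t))$ rises by at least $\eta\sigma/16$.

For exact mean-shift, this happens at every step longer than $\epsilon$, and no step lowers $\psi$. This proves Theorem 3(1).

For RFMS, any step lowers the density by at most $\eta\beta^2\epsilon^2/2$, and so lowers $\psi$ by at most $\eta\beta^2$. Before time $T_\epsilon$, the conditional expected gain in $\psi$ is therefore at least

$$\eta\sigma/64-\eta\beta^2=\eta\sigma/128.$$

Let $N=\lceil C'L^{k-2}/(\eta\epsilon)\rceil$. In $N$ steps the density falls by at most $N\eta\epsilon^2=o(1)$, so it stays above $\sigma$. Summing the expected gains gives $\mathbb E\min\{T_\epsilon,N\}\le CL^{k-2}/(\eta\epsilon)$. For large $C'$ this is at most $N/100$, and Markov's inequality proves Theorem 4(1). ∎

### D.3 Lower bounds

*Proof.* We use the notation of Section 4. Every fixed power of $p$ is $\epsilon^{-o(1)}$. Within distance $p^{-2}$ of $[-1,1]$, the first two derivatives of $\mathsf T_p$ are at most $p^C$ in absolute value. Define the tube

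$$\mathcal T=\{x:|y_1(x)|\le2/3,\ |x-\gamma(y_1(x))|\le\nu^{1/2}\}.$$

Call $x\in\mathcal T$ *high* if $f(x)\ge f(x_0)-\alpha$.

**Step 1: High points lie close to the curve.** Let $x$ be high. By (4) and (6), $\operatorname{dist}(x,S)^2\le C\alpha\nu^{-3}$. Hence

$$\operatorname{dist}(x,S)\le\epsilon^{2/5},\qquad|\nabla f(x)|\le2\epsilon^{2/5}.\tag{14}$$

Since $H=0$ at $x_0$, (4) and (6) now give $f(x)-f(x_0)\le\alpha(H(\theta)+o(1))$. Thus $-2\le H(\theta)\le2/3$, and so $|y_{i+1}-\mathsf T_p(y_i)|\le2\nu$ for each $i$. By induction on $i$, we obtain $|y_i-\mathsf T_{p^{i-1}}(y_1)|\le p^C\nu$. Therefore

$$|x-\gamma(y_1(x))|\le p^C\nu,\qquad f(x)\le f(x_0)+\alpha.\tag{15}$$

**Step 2: No high point is $\epsilon$-stationary.** In the coordinates $(y,|x'|,x'')$, define the vector field

$$X=\sum_{i=1}^{k-1}\Big(\prod_{j<i}\mathsf T_p'(y_j)\Big)\frac{\partial}{\partial y_i}.$$

It annihilates $f_0$ and each function $y_{i+1}-\mathsf T_p(y_i)$. It is tangent to $S$, so $X\cdot\nabla f_1=1$ on $S$. Also $X(\gamma(s))=\gamma'(s)$, and the derivative of $X$ is at most $p^C$ within distance $2\nu^{1/2}$ of the curve. At a high point, (5), (6), (14) and (15) give

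$$X\cdot\nabla f=\alpha(1+o(1)),\qquad|X|\le C_0\Lambda,\tag{16}$$

with $C_0$ independent of $A$. Taking $A=4C_0$ yields $|m|\ge|\nabla f|\ge2\epsilon$.

**Step 3: A measure of progress.** On $\mathcal T$, with $s=y_1(x)$, put

$$\Phi(x)=\int_0^s|\gamma'|^2+\gamma'(s)\cdot(x-\gamma(s)).$$

Then $\Phi(x_0)=0$, $\|\nabla^2\Phi\|_{op}\le p^C$, and

$$\nabla\Phi=\gamma'(s)+\big(\gamma''(s)\cdot(x-\gamma(s))\big)\nabla y_1.$$

At a high point, (15) gives $|\nabla\Phi-X|\le p^C\nu\le\nu^{1/2}$. With (16), it follows that

$$|\nabla\Phi|\le C\Lambda,\qquad|\nabla\Phi\cdot m|\le C\alpha+\nu^{1/2}|m|\le C\alpha+\frac\nu\alpha|m|^2.\tag{17}$$

**Step 4: Progress is slow.** Let $N=\lfloor c_2\Lambda/(\eta\epsilon)\rfloor$ with $c_2$ small, so that $N\eta\epsilon^2\le\alpha$. Let $\bar t$ be the minimum of $N$ and the first time at which $|y_1(x_t)|\ge1/2$.

We claim that every $x_t$ with $t\le\bar t$ is high. Suppose $x_0,\dots,x_t$ are high and $t<\bar t$. By (12) and (14), the next step has length at most $C\epsilon^{2/5}$. By (15), the whole segment $[x_t,x_{t+1}]$ then lies in $\mathcal T$. By (11), the total loss of density so far is at most $N\eta\epsilon^2\le\alpha$. So $x_{t+1}$ is high, which proves the claim. By Step 2, $T_\epsilon>\bar t$.

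By (11), $\mathbb E_t[f(x_{t+1})-f(x_t)]\ge\eta\sigma|m_t|^2/8-\eta\epsilon^2$. Summing and using (15), and then (12), gives

$$\mathbb E\sum_{t<\bar t}\eta|m_t|^2\le C\alpha,\qquad\mathbb E\sum_{t<\bar t}|w_t|^2\le C\alpha.\tag{18}$$

By Taylor's theorem,

$$\Phi(x_{t+1})-\Phi(x_t)=\nabla\Phi(x_t)\cdot\mathbb E_tw_t+\nabla\Phi(x_t)\cdot(w_t-\mathbb E_tw_t)+O(p^C|w_t|^2).$$

By (12) and (17), the first term is at most $\eta(C\alpha+\nu|m_t|^2/\alpha)$ in absolute value. The second terms are martingale differences, and by (18) their stopped sum has second moment at most $C\Lambda^2\alpha$. Hence

$$\mathbb E|\Phi(x_{\bar t})|\le CN\eta\alpha+C\nu+C\Lambda\sqrt\alpha+p^C\alpha\le Cc_2\Lambda^2+o(1).$$

If $\bar t<N$, then $|y_1(x_{\bar t})|\ge1/2$, so (5) and (15) give $|\Phi(x_{\bar t})|\ge c\Lambda^2$. For small $c_2$ and $\epsilon$, Markov's inequality yields $\Pr(\bar t<N)\le0.01$.

Thus $T_\epsilon>N$ with probability at least $0.99$, and $N\ge c(\eta\epsilon)^{-1}(L/\ln L)^{k-2}$. This proves Theorem 4(2). Exact mean-shift is deterministic, so the same conclusion holds surely with $\eta=1$. This proves Theorem 3(2). ∎
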